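# A Short Proof of the Mathew–Reddy Theorem on Orthogonal Eigensubspace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Mathew and Reddy on the energy function of their eigensubspace estimation network. The theorem concerns a symmetric positive definite matrix whose smallest eigenvalue $\lambda_{\min}$ has multiplicity at least $M$. If the norm penalty has weight greater than $\lambda_{\min}/2$ and the orthogonality penalty has positive weight, then the local minimizers are exactly the $M$-tuples of orthogonal eigenvectors for $\lambda_{\min}$ with a specified norm, and all of them are global. After completing a square, the proof has two steps. A vector that is too short can be lengthened so as to lower the energy. If no vector is too short, shrinking all of them lowers the energy unless they already form a solution. The proof uses no Hessian, no simultaneous diagonalization, no description of the stationary points, and no division into cases according to the multiplicity.

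## I. INTRODUCTION

Subspace methods in signal processing often require an orthogonal basis for the eigenspace belonging to the smallest eigenvalue of a covariance matrix. Mathew and Reddy [1] designed a feedback neural network for this task. They proved that, for suitable penalty weights, every local minimizer of its energy function supplies the desired vectors. The purpose of this paper is to prove their theorem more simply.

Let $\mathbf R$ be a real symmetric positive definite matrix of order $N$, with smallest eigenvalue $\lambda_{\min}$. Write

$$\mathbf S=\ker(\mathbf R-\lambda_{\min}\mathbf I_N),\qquad D=\dim\mathbf S. \tag{1.1}$$

The task is to find $M$ orthogonal nonzero vectors in $\mathbf S$, where $1\le M\le D$.

The network for a single eigenvector was analyzed by Mathew and Reddy in [2], and the network for $M$ eigenvectors in [1]. The proof in [1] derives a pair of commuting matrices from the stationarity equations and diagonalizes them simultaneously. It then decomposes the diagonal blocks of the Hessian and treats $M<D$ and $M=D$ separately. Mathew, Reddy, and Dasgupta [3] extended the single-vector method in another way, by inflation.

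Several related cost functions have been studied since. Wen *et al.* [4] analyzed trace-penalty minimization, which corresponds to one particular ratio of the two penalty weights in [1]. Gao, Li, and Shen [5] excluded nonglobal local minima for a weighted variant by finding all its stationary points and testing the Hessian at each. Chen *et al.* [6] described the stationary points and local minimizers of a version with the vectors constrained to have unit length. These three papers allow the wanted eigenvalues to be distinct, a situation we do not consider. For a rank-one factorization problem, Ge, Lee, and Ma [7, Section 3] avoided the classification of stationary points. They obtained a lower bound on the norm from the Hessian and combined it with first-order conditions in two directions.

We know of no earlier proof, other than that of [1], that covers arbitrary admissible weights and all $M\le D$. Like [7] and the case $M<D$ of [1], our proof combines a lower bound on the norms with a radial derivative. The simplification is that the exact bound comes directly from the definition of a local minimizer, for all $M\le D$ at once.

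Section II defines the energy function and rewrites it. Section III contains the proof, its consequences, and a comparison with earlier arguments. Section IV gives an example, and Section V concludes.

## II. FORMULATION OF THE PROBLEM

For an $N\times M$ matrix $\mathbf W=[\mathbf w_1,\dots,\mathbf w_M]$ and weights $\mu,\alpha>0$, the energy function of [1] is

$$J(\mathbf W)=\sum_{i}\mathbf w_i^T\mathbf R\mathbf w_i+\mu\sum_{i}\bigl(\|\mathbf w_i\|^2-1\bigr)^2+\alpha\sum_{i<j}(\mathbf w_i^T\mathbf w_j)^2. \tag{2.1}$$

Indices run from $1$ to $M$, and the norm is Euclidean. The entries of $\mathbf W$ are outputs of sigmoidal neurons, so the network operates on the open cube $\mathbf T=(-1,1)^{N\times M}$.

Put

$$\mathbf A=\mathbf R-\lambda_{\min}\mathbf I_N,\qquad b=1-\frac{\lambda_{\min}}{2\mu}. \tag{2.2}$$

The matrix $\mathbf A$ is positive semidefinite with kernel $\mathbf S$. Hence $\mathbf x^T\mathbf A\mathbf x\ge0$, with equality exactly when $\mathbf x\in\mathbf S$. Applying the identity

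$$\lambda_{\min}s+\mu(s-1)^2=\mu(s-b)^2+\mu(1-b^2)$$

to each $s=\|\mathbf w_i\|^2$, we obtain

$$J(\mathbf W)=J_0+\sum_{i}\mathbf w_i^T\mathbf A\mathbf w_i+\mu\sum_{i}\bigl(\|\mathbf w_i\|^2-b\bigr)^2+\alpha\sum_{i<j}(\mathbf w_i^T\mathbf w_j)^2, \tag{2.3}$$

where $J_0=M\mu(1-b^2)$ is a constant.

## III. ANALYSIS OF THE ENERGY FUNCTION

### A. Minimizers of $J$ and Orthogonal Families in $\mathbf S$

The following statement comprises Theorem 3.3 and Corollary 3.2 of [1].

*Theorem 3.1 (Mathew and Reddy):* Let $\mathbf R$ be symmetric positive definite, $1\le M\le D$, $\alpha>0$, and $\mu>\lambda_{\min}/2$. Take the domain of $J$ to be either $\mathbf T$ or $\mathbb R^{N\times M}$. Then $\mathbf W$ is a local minimizer of $J$ if and only if

$$\mathbf w_i\in\mathbf S\ \text{ and }\ \|\mathbf w_i\|^2=b\ \text{ for all } i,\qquad \mathbf w_i^T\mathbf w_j=0\ \text{ for all } i\ne j. \tag{3.1}$$

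Such matrices exist, and each of them is a global minimizer.

*Proof:* Since $M\le D$ and $0<b<1$, matrices satisfying (3.1) exist and all lie in $\mathbf T$.

If part: Every summand in the three sums of (2.3) is nonnegative, and all of them vanish under (3.1). So $\mathbf W$ is a global, and hence a local, minimizer.

Only if part: Let $\mathbf W$ be a local minimizer. The domain is open, so all sufficiently small perturbations are allowed.

*Step 1 (lengthen one column).* Suppose that $\|\mathbf w_k\|^2<b$ for some $k$. Since $M-1<D$, some unit vector $\mathbf v\in\mathbf S$ is orthogonal to the other $M-1$ columns. Choose its sign so that $\mathbf v^T\mathbf w_k\ge0$, and replace $\mathbf w_k$ by $\mathbf w_k+t\mathbf v$. Because $\mathbf A\mathbf v=\mathbf 0$ and $\mathbf v^T\mathbf w_i=0$ for $i\ne k$, the only summand of (2.3) that changes is $\mu(\|\mathbf w_k\|^2-b)^2$. It strictly decreases for all small $t>0$, since then

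$$\|\mathbf w_k\|^2<\|\mathbf w_k+t\mathbf v\|^2<b.$$

This contradicts local minimality. Hence $\|\mathbf w_k\|^2\ge b$ for every $k$.

*Step 2 (rescale all columns).* By (2.3),

$$\frac{d}{dt}J(t\mathbf W)\Big|_{t=1}=2\sum_i\mathbf w_i^T\mathbf A\mathbf w_i+4\mu\sum_i\|\mathbf w_i\|^2\bigl(\|\mathbf w_i\|^2-b\bigr)+4\alpha\sum_{i<j}(\mathbf w_i^T\mathbf w_j)^2. \tag{3.2}$$

The left side is zero at a local minimizer. By Step 1, every summand on the right is nonnegative, so every summand is zero. As $\|\mathbf w_i\|^2\ge b>0$, this is (3.1). ∎

The next two corollaries recover Corollaries 3.1 and 3.3 of [1].

*Corollary 3.1:* If $0<\mu\le\lambda_{\min}/2$, no nonzero matrix is a stationary point of $J$. Thus the condition on $\mu$ in Theorem 3.1 cannot be relaxed.

*Proof:* Identity (3.2) holds for every $\mathbf W$ and every $\mu>0$. Here $b\le0$, so its right side is positive whenever $\mathbf W\ne\mathbf 0$. ∎

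*Corollary 3.2:* Under the hypotheses of Theorem 3.1, the minimizer is unique up to sign if and only if $D=1$.

*Proof:* If $D=1$, then $M=1$ and (3.1) has exactly two solutions, which are opposite. If $D\ge2$, each of the infinitely many vectors in $\mathbf S$ with squared norm $b$ is the first column of a solution. ∎

The argument of [1] uses minimality only through the first- and second-order necessary conditions. Our two steps also work under these weaker assumptions.

*Corollary 3.3:* Under the hypotheses of Theorem 3.1, let $\mathbf W$ be a stationary point that is not a global minimizer. Then $J$ has a negative second derivative at $\mathbf W$ in a direction that changes only one column.

*Proof:* The left side of (3.2) vanishes and (3.1) fails. By Step 2, therefore, $d=\|\mathbf w_k\|^2-b<0$ for some $k$. Take $\mathbf v$ as in Step 1 and put $c=\mathbf v^T\mathbf w_k$. Along the line used there, $J$ equals a constant plus $\mu(d+2ct+t^2)^2$. Stationarity gives $4\mu dc=0$, so $c=0$. The second derivative at $t=0$ is then $4\mu d<0$. ∎

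### B. Discussion

Several ingredients have counterparts in [1]. Identity (2.3) is a more direct form of the expansion about a solution in [1, (3.6)]. Step 2 corresponds to [1, (3.9)], and the conclusion of Step 1 appears for $M<D$ as [1, (3.17)]. The dimension count in Step 1 is the familiar one from the proof of the Courant–Fischer theorem [8].

The saving comes from the choice of $\mathbf v$. In [1], the test vector is a common eigenvector of commuting matrices and is orthogonal to *all* $M$ columns. Counting dimensions guarantees such a vector in $\mathbf S$ only when $M<D$, so $M=D$ needs a further argument. But $\mathbf v$ need not be orthogonal to the column being moved, because one of $\pm\mathbf v$ lengthens that column in any event. Only $M-1$ linear conditions remain, and they can always be met. The move then changes a single summand of (2.3), so its effect can be read off without differentiation.

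As a result, the commutation relation, the simultaneous diagonalization, the Hessian decomposition, and the separate case $M=D$ all disappear. We also need neither the description of stationary points given in [5] and [6] nor the Hessian inequality used in [7]. What remains is a completed square, a dimension count, and the derivative of one polynomial in one variable.

Theorem 3.1 concerns the minimizers of $J$. We make no claim about convergence of the network dynamics or about the time-step bounds considered separately in [1].

### C. Generalization

The extension to a symmetric nonindefinite matrix $\mathbf X$ uses the reduction in [1]. Choose $\sigma\in\{1,-1\}$ so that $\sigma\mathbf X$ is positive semidefinite. Put $\mathbf R=\sigma\mathbf X+\eta\mathbf I_N$, where $\eta\ge0$, and $\eta>0$ if $\mathbf X$ is singular. An eigenvalue $\xi$ of $\mathbf X$ becomes the eigenvalue $|\xi|+\eta>0$ of $\mathbf R$, with the same eigenvectors. Thus Theorem 3.1 applies, and $\mathbf S$ is the eigenspace of $\mathbf X$ for its eigenvalue of least magnitude.

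In our proof, positive definiteness served only to place the solutions inside $\mathbf T$. On the domain $\mathbb R^{N\times M}$, Theorem 3.1 therefore holds for every real symmetric $\mathbf R$, provided that $1\le M\le D$, $\alpha>0$, and $\mu>\max\{0,\lambda_{\min}/2\}$. Here $\lambda_{\min}$ is the algebraically smallest eigenvalue.

## IV. AN EXAMPLE

An exact computation shows the role of each step. Let $\mathbf R=\operatorname{diag}(2,1,1)$, $M=D=2$, $\mu=2$, and $\alpha>0$, so that $b=3/4$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis vectors.

First take $\mathbf w_1=\mathbf e_1/\sqrt2$ and $\mathbf w_2=\sqrt3\,\mathbf e_2/2$. This is a stationary point, so no first derivative can exclude it. However, its first column is too short. Replacing $\mathbf w_1$ by $\mathbf w_1+t\mathbf e_3$, as in Step 1, gives

$$J-J_0=\tfrac12+2\bigl(t^2-\tfrac14\bigr)^2, \tag{4.1}$$

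which strictly decreases on $0\le t\le1/2$.

Next take $\mathbf w_1=\mathbf w_2=\sqrt3\,\mathbf e_2/2$. Neither column is too short, but the two are not orthogonal. Rescaling, as in Step 2, gives

$$J(t\mathbf W)-J_0=\tfrac94(t^2-1)^2+\tfrac{9}{16}\alpha t^4. \tag{4.2}$$

The derivative at $t=1$ is $9\alpha/4>0$, so shrinking $\mathbf W$ slightly lowers the energy.

## V. CONCLUSION

We have proved the Mathew–Reddy characterization of the local and global minimizers under its original hypotheses, namely $\mathbf R$ positive definite, $M\le D$, $\alpha>0$, and $\mu>\lambda_{\min}/2$. Lengthening one column shows that no column of a local minimizer is too short. Rescaling the matrix then gives the eigenvector property, the norms, and the orthogonality together.
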